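# Minimal number of iteration variables in matrix–vector fixed-point algorithms for the Dantzig selector

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an $n\times p$ design split into $K$ blocks, Wu et al. (2025) reduced the number of iteration variables of a parallel Dantzig selector algorithm from $3Kp$ to $3p$. This paper determines how far the reduction can go. We consider iterations that access a design of bounded norm through $q$ matrix–vector products per step, choose the multiplied vectors by piecewise Lipschitz rules, and return a solution at every fixed point. For almost every design on which $k>2q$ features are selected, such an iteration has no fixed point unless it carries at least $2(k-q)$ real variables. We also construct a partition-insensitive algorithm with $2n+1$ real variables, one counter and one flag, whatever the values of $p$ and $K$. It uses 12 products per step and converges R-linearly from every initial state, on every design obeying the norm bound. Hence, for $q\ge12$, $\min(n,p)>2q$ and a sufficiently small tuning parameter, the least possible number of real iteration variables lies between $2\min(n,p)-2q$ and $2\min(n,p)+1$.

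## 1 Introduction

Regression data often contain far more features than observations. A standard tool for selecting among them is the Dantzig selector (DS) of Candès and Tao (2007),
$$
\min_{\beta\in\mathbb R^p}\ \|\beta\|_1\quad\text{s.t.}\quad \|X^\top(y-X\beta)\|_\infty\le \nu, \tag{1}
$$
where $X\in\mathbb R^{n\times p}$ is the design, $y\in\mathbb R^n$ is the response, and $\nu=n\lambda>0$ is the tuning parameter.

Large instances of (1) are usually solved by splitting methods. Lu et al. (2012) used the alternating direction method of multipliers (ADMM), and Wang and Yuan (2012) linearized it. Wen et al. (2024) divided the features among $K$ machines, at the price of about $3Kp$ iteration variables. Wu et al. (2025) then gave a proximal point algorithm (PPA) with $3p$ variables whose iterates do not depend on the partition. They regard the smaller number of variables as its main advantage. The method of Chambolle and Pock (2011) needs $2p$ variables. For the Lasso, iterative soft thresholding needs only $p$ (Daubechies et al. 2004). It is natural to ask where this sequence of reductions ends for DS.

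The closest lower bounds come from the theory of minimal lifting. Ryu (2020) introduced fixed-point encodings and showed that frugal resolvent splitting of three operators needs two copies of the space. Malitsky and Tam (2023) treated any number of operators, and Morin et al. (2024) allowed forward evaluations. Aragón-Artacho et al. (2023) studied primal–dual schemes, bounding the number of primal copies when one copy of each dual variable is kept.

These theorems concern methods that work for general monotone operators, evaluate each operator once, and combine the results linearly. They count whole copies of the space. They do not say whether a method designed for (1) can discard the dual vector or compress its state nonlinearly.

On the algorithmic side, a long sparse vector can be represented by thresholding $X^\top w$ for a short vector $w$. This device appears in linearized Bregman iterations (Yin 2010), where exactness rests on Mangasarian and Meyer (1979), and it is implicit in dual averaging (Xiao 2010). Related ideas save storage in semidefinite programming (Ding et al. 2021) and streaming optimization (Assadi et al. 2022). For DS, both the primal and the dual vector have length $p$. Regularizing both of them generally changes the solution, while the state of dual averaging grows without bound.

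This paper makes three contributions.

1. We prove that $2(k-q)$ real variables are necessary for almost every design with $k>2q$ selected features. The bound covers nonlinear and discontinuous iterations with $q$ products per step, provided that the multiplied vectors are chosen by piecewise Lipschitz rules and every fixed point yields a solution. Integer variables are free.
2. Given a bound on $\|X\|$, we construct a partition-insensitive algorithm with $2n+1$ real variables, a counter and a flag. It converges R-linearly to an exact solution from every initial state, with no rank or uniqueness assumption. For the leukemia training data of Wu et al. (2025), with $n=38$ and $p=7129$, this means 77 real variables in place of 21,387.
3. For fixed $q\ge12$, $\min(n,p)>2q$ and $\nu<\|y\|/\sqrt{\min(n,p)}$, these results determine the minimum in this class as $2\min(n,p)+O(1)$.

Section 2 reviews the relevant algorithms and defines the class of iterations. Section 3 presents the lower bound and the new algorithm. Section 4 concludes, and the proofs are in the appendices.

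**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms. The $j$th column of $X$ is $X_j$, and $X_S$ consists of the columns in $S$. We put $A=X^\top X$ and $d=\min(n,p)$. Soft thresholding is $\operatorname{soft}(a,s)=\operatorname{sign}(a)(|a|-s)_+$, applied componentwise. "Almost every" refers to Lebesgue measure, and arithmetic is exact.

## 2 Review of related algorithms

### 2.1 Primal–dual iterations for DS

Problem (1) is feasible, since any least squares solution satisfies its constraint. By linear programming duality, $\beta$ solves (1) if and only if some $u\in\mathbb R^p$ satisfies
$$
X^\top v\in\partial\|\beta\|_1,\qquad X^\top r\in\nu\,\partial\|u\|_1,\qquad\text{where } v=Xu,\quad r=y-X\beta. \tag{2}
$$
We call such a pair $(\beta,u)$ a *saddle point*.

Step sizes are chosen from a known bound $\|X\|<L$. Replacing $(X,y,\nu)$ by $(X/L,y/L,\nu/L^2)$ leaves (1) unchanged, so we work throughout with
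$$
\mathcal X=\{X\in\mathbb R^{n\times p}:\|X\|<1\}.
$$

The PPA of Wu et al. (2025) is
$$
\begin{aligned}
\beta^+&=\operatorname{soft}(\beta+Au/\eta,\,1/\eta),\\
z^+&=\min\{\max\{z-u/\mu,-\nu\},\nu\},\\
u^+&=u-\tfrac{\mu}{2}\big[X^\top\big(X(2\beta^+-\beta)-y\big)-(2z^+-z)\big].
\end{aligned} \tag{3}
$$
For any $\mu>0$, the choice $\eta=\mu+1$ is admissible on all of $\mathcal X$. The Chambolle–Pock iteration is
$$
\beta^+=\operatorname{soft}(\beta+Au,1),\qquad u^+=\operatorname{soft}\big(u+X^\top(y-X(2\beta^+-\beta)),\nu\big). \tag{4}
$$
For $X\in\mathcal X$, both converge from every initial point to a fixed point, and their fixed points satisfy (2). See Theorem 2 of Wu et al. (2025) and Theorem 1 of Chambolle and Pock (2011). Each step uses four products with $X$ or $X^\top$.

### 2.2 A general class of iterations

Call a map *piecewise Lipschitz* if its domain is a countable union of sets on each of which it is Lipschitz. This class contains the locally Lipschitz maps and is closed under composition and case distinctions. It includes every finite program built from arithmetic, roots, thresholding, rounding and comparisons. Some regularity is needed, because interleaving digits packs any vector into one real number.

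**Definition.** Fix $n,p,y,\nu$ and $q\ge1$. An *$(m,q)$-iteration* has a state $g\in\mathbb R^m\times\mathcal I$, where $\mathcal I$ is a countable discrete set. One step proceeds as follows.

1. For $i=1,\dots,q$, it makes either a *right query* $\xi_i\in\mathbb R^p$, with answer $o_i=X\xi_i$, or a *left query* $\zeta_i\in\mathbb R^n$, with answer $o_i=X^\top\zeta_i$. The side and the vector are piecewise Lipschitz functions of $(g,o_1,\dots,o_{i-1})$.
2. It returns a new state $g^+$ and an estimate $\beta$. These may be arbitrary functions of $(g,o_1,\dots,o_q)$.

The iteration is *sound* if, for every $X\in\mathcal X$, the estimate solves (1) whenever $g^+=g$. It is *globally convergent* if it is sound and its states converge to a fixed point for every $X\in\mathcal X$ and every initial state.

Soundness is one half of Ryu's notion of a fixed-point encoding. It holds automatically if the estimates converge to a solution from every initial state. Iterations (3) and (4) are globally convergent, with $(m,q)=(3p,4)$ and $(2p,4)$ respectively.

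## 3 The number of iteration variables for DS

### 3.1 Lower bound

For fixed $y$ and $\nu$, almost every $X$ has a unique saddle point (Lemma 1; see also Dicker and Lin 2013). Let $k(X)$ be the number of nonzero coordinates of its solution $\beta$.

**Theorem 1** (Lower bound). *Fix $y$, $\nu>0$ and a sound $(m,q)$-iteration. For almost every $X\in\mathcal X$ with $k(X)>2q$, the iteration has a fixed point at $X$ only if*
$$
m\ \ge\ 2\big(k(X)-q\big).
$$

The proof is in Appendix A and has two parts. First, at a fixed point the right queries must span $\beta$ and $u$, and the left queries must span $r$ and $v$. This is so even though the iteration is never asked for a dual solution. Second, (2) then predicts $2k$ coordinates of the answers. If $m$ were small, these predictions would describe $X$ with fewer than $np$ real numbers.

Varying the unqueried block of a matrix is standard in matrix–vector lower bounds (Braverman et al. 2020; Dereziński et al. 2026). Measuring a certificate by its dimension goes back to the theory of message spaces (Mount and Reiter 1974).

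**Remark 1.** The four products in (3) cannot be reduced, whatever the value of $m$. Suppose that a sound iteration with $q\le3$ has a fixed point at a design that is regular in the sense of Appendix A, with $6<k(X)<n/2$. By Lemma 2, either $\beta$ is parallel to $u$, or $r$ is parallel to $v$.

In the first case, (2) puts $X_S^\top y$ on one of finitely many lines, where $S$ is the support of $\beta$. In the second case, $y$ is a combination of fewer than $n$ columns. Since $k(X)>0$ forces $y\ne0$, each event has measure zero.

### 3.2 An algorithm with $2n+1$ real variables

Write $x=(\beta,u)\in\mathbb R^{2p}$ and define
$$
B=\begin{pmatrix}X&0\\0&X\end{pmatrix},\qquad
J=\begin{pmatrix}0&I_n\\-I_n&0\end{pmatrix},\qquad
c=\begin{pmatrix}0\\y\end{pmatrix},\qquad N=B^\top JB.
$$
The matrix $N$ is skew-symmetric, and $\|N\|\le1$. Put $G(x)=JBx+c=(v,r)$.

Let $\psi(x)=\sum_i\omega_i|x_i|$, where $\omega_i=1$ for $i\le p$ and $\omega_i=\nu$ for $i>p$. The proximal map of $\gamma\psi$ is $\mathcal S_\gamma(a)_i=\operatorname{soft}(a_i,\gamma\omega_i)$. Condition (2) reads $B^\top G(x)\in\partial\psi(x)$, which is equivalent to
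$$
e(x):=\mathcal S_1\big(x+B^\top G(x)\big)-x=0. \tag{5}
$$

The algorithm stores $w\in\mathbb R^{2n}$ and reconstructs $x$ as
$$
x=D_\gamma(w):=\mathcal S_\gamma(B^\top w).
$$
It alternates between two modes. The *search* mode iterates
$$
C_\gamma(w)=(I+J/\gamma)^{-1}\big[w+JG(D_\gamma(w))\big]. \tag{6}
$$
The inverse is explicit, since $(I+J/\gamma)^{-1}=(I-J/\gamma)/(1+\gamma^{-2})$. The map $C_\gamma$ is a contraction, and its fixed point solves a version of (2) regularized in both $\beta$ and $u$.

The *refinement* mode removes the bias of this regularization. It applies Landweber (1951) steps to the unregularized equation $e(D_\gamma(w))=0$. Let $P$ and $Q$ be the diagonal 0–1 matrices that indicate the nonzero coordinates of $x$ and of $x+e(x)$, respectively. The Jacobian used in these steps is
$$
M(x)=\big(Q(I+N)-I\big)PB^\top. \tag{7}
$$

> **Algorithm 1** (one step)
>
> **State:** $w\in\mathbb R^{2n}$, $\delta\in\mathbb R$, a level $l\in\{1,2,\dots\}$, and a mode.
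>
> 1. Set $\gamma=2^l$ and $x=(\beta,u)=D_\gamma(w)$. The current estimate is $\beta$.
> 2. If the step began in search mode:
>    - if $\|C_\gamma(w)-w\|>\gamma^{-3}$, set $w\leftarrow C_\gamma(w)$;
>    - otherwise set $\delta\leftarrow1$ and switch to refinement.
> 3. If the step began in refinement mode:
>    - if $\|e(x)\|\le\delta$, set $w\leftarrow w-\frac12M(x)^\top e(x)$ and $\delta\leftarrow(1-1/\gamma)\delta$;
>    - otherwise set $w\leftarrow0$ and $l\leftarrow l+1$, and switch to search.

The function $\|e(D_\gamma(w))\|^2$ is not convex, so refinement can fail. We show that for large $\gamma$ it has a basin of attraction whose radius does not depend on $\gamma$. The search ends within $O(1/\gamma)$ of the center of that basin. Therefore the level increases only finitely often.

### 3.3 Parallel version and convergence

Suppose that machine $i$ holds $p_i$ columns of $X$, and let $B_{[i]}$ be the corresponding columns of $B$. A step computes at most the six products
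$$
B^\top w,\quad Bx,\quad B^\top G(x),\quad BQe,\quad NQe=B^\top(JBQe),\quad M^\top e=BP(Qe-NQe-e). \tag{8}
$$
All other operations on vectors of length $2p$ are componentwise, apart from the sum $\|e\|^2$.

Products with $B^\top$ are local, and each product with $B$ is a sum $\sum_iB_{[i]}a_{[i]}$. Thus a step costs $O(np_i)$ operations on machine $i$, together with three reductions of at most $2n+1$ numbers. No vector indexed by the features is kept between steps.

**Theorem 2.** *Algorithm 1 is a sound $(2n+1,12)$-iteration. Let $X\in\mathcal X$, $y\in\mathbb R^n$ and $\nu>0$ be arbitrary, and let $x^t$ be the vector reconstructed at step $t$.*

1. (Partition insensitivity). *The iterates do not depend on the partition of the features, even if it changes between steps.*
2. (Global linear convergence). *From every initial state, the states converge to a fixed point. There are a saddle point $x^*$ and constants $C<\infty$, $\theta<1$, depending on the data and the initial state, such that $\|x^t-x^*\|\le C\theta^t$.*
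3. (Iteration complexity). *Start in search mode with $w=0$ and $l=1$. Let $R$ be the least norm of a saddle point, let $0<\varepsilon\le1/2$, and put $\Gamma=(R+12)/\varepsilon$. For an absolute constant $C_0$, we have $\|e(x^t)\|\le\varepsilon$ at some step*
$$
t\le C_0\,\Gamma^2\log\big(\Gamma(1+\|y\|)\big).
$$

The proof is in Appendix B. Part 3 gives $\min_{t\le T}\|e(x^t)\|^2=O(\log T/T)$. For comparison, Wu et al. (2025) bound the squared length of the last step of (3) by $O(1/T)$. Geometric convergence on linear programs is already known for primal–dual methods that store both vectors (Applegate et al. 2023). The new feature here is the size of the state.

### 3.4 The minimal number

**Corollary 1.** *Suppose that $d=\min(n,p)>2q$ and $0<\nu<\|y\|/\sqrt d$. Every globally convergent $(m,q)$-iteration has $m\ge2d-2q$. If also $q\ge12$, the least possible value $m^*$ satisfies*
$$
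2d-2q\ \le\ m^*\ \le\ 2d+1 .
$$

*Proof.* Choose orthonormal vectors $f_1,\dots,f_d\in\mathbb R^n$ with $f_j^\top y=\|y\|/\sqrt d$. Choose $s\in(0,1)$ with $s\|y\|/\sqrt d>\nu$. Let $X_j=sf_j$ for $j\le d$, and let any other columns be zero. Then
$$
\beta_j=\frac{s\|y\|/\sqrt d-\nu}{s^2},\qquad u_j=\frac1{s^2}\qquad(j\le d),
$$
extended by zeros, satisfy (2). This design is regular in the sense of Appendix A. By Lemma 1, $k=d$ on an open subset of $\mathcal X$, and Theorem 1 gives the lower bound. For the upper bound, use (4) if $p\le n$ and Algorithm 1 if $p>n$. ∎

In particular, if $n\ge p>2q$ and $\nu<\|y\|/\sqrt p$, no globally convergent iteration in this class has $\beta$ as its only real state. In this sense DS has no counterpart of iterative soft thresholding for the Lasso.

**Remark 2.** The coefficient 2 in Theorem 1 is also sharp at each sparsity level $k$. List the signed supports of $(\beta,u)$ with equal sizes at most $k$, so that each occurs at infinitely many levels $l\ge2$. At level $l$, store only the coordinates on these supports and a number $\delta$, starting from zero coordinates and $\delta=l$.

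While $\|e(x)\|\le\delta$, take a unit Landweber step for the linear systems (9) below and multiply $\delta$ by $1-1/l$. Otherwise move to the next level. A fixed point has $\delta=0$ and $e=0$, so this is a sound $(2k+1,8)$-iteration.

A level that never ends converges to a fixed point, because linear Landweber iterations converge. If $X$ is regular and $k(X)\le k$, the correct signed supports give $\|e(x^t)\|\le C\theta^t\le l(1-1/l)^t$ for large $l$. So some level never ends. This enumeration serves only to show sharpness.

## 4 Conclusion and further research

Under the conditions of Corollary 1, the least number of real iteration variables for DS is $2\min(n,p)$, up to an additive term of order $q$. When $p\gg n$, the dependence on $p$ can be removed while keeping partition insensitivity and global convergence. When $p\le n$, the Chambolle–Pock iteration is within $2q$ variables of the minimum, even among nonlinear methods designed for this one problem.

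The lower bound does not cover methods whose state never settles, such as subgradient methods with vanishing steps. Nor does it cover methods that receive a factorization of $X$, or that are sound only under further promises on the design.

We have not tested Algorithm 1 numerically and make no claim about its practical speed. It remains open whether $2n+O(1)$ variables can be attained with a continuous update map, or with four products per step.

## Appendix A Proof of Theorem 1

### A.1 Preliminary

For a saddle point $(\beta,u)$, let $S$ and $U$ be the supports of $\beta$ and $u$. Put $\sigma=\operatorname{sign}(\beta_S)$ and $\tau=\operatorname{sign}(u_U)$. By (2),
$$
X_S^\top v=X_S^\top X_Uu_U=\sigma,\qquad X_U^\top r=X_U^\top(y-X_S\beta_S)=\nu\tau. \tag{9}
$$
Call $X$ *regular* if it has a saddle point such that $|S|=|U|$, the matrix $X_S^\top X_U$ is invertible, and
$$
|X_j^\top v|<1\quad(j\notin S),\qquad |X_j^\top r|<\nu\quad(j\notin U).
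$$
Empty supports are allowed.

**Lemma 1.** *Almost every $X$ is regular. A regular design has a unique saddle point. All nearby designs are regular with the same signed supports, and their saddle points vary continuously.*

*Proof.* The saddle points form a product set, so any solution $\beta'$ can be paired with $u$. For a regular design, this forces $\beta'$ to be supported on $S$ and to satisfy the second equation of (9). Hence $\beta'=\beta$. The same argument applies to $u$. For nearby designs, solving (9) preserves the signs and the strict inequalities.

We now prove the first assertion. If $|I|=|I'|\le n$, then $\det(X_{I'}^\top X_I)$ is a nonzero polynomial in $X$. To see this, match $I$ with $I'$ by a bijection that fixes $I\cap I'$, and give each matched pair of columns its own coordinate vector. So for almost every $X$ all these matrices are invertible.

Let $(a,\kappa)$ be $(0,1)$ or $(y,\nu)$. We claim that, for almost every $X$, every $I$ and every $\zeta\in a+\operatorname{range}(X_I)$,
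$$
\#\{j:|X_j^\top\zeta|=\kappa\}\le\min(|I|,n). \tag{10}
$$
It suffices to treat $|I|\le n$, because any $n$ columns span $\mathbb R^n$.

If (10) fails, there are $|I|+1$ indices with equality. One of them, say $j$, lies outside $I$. Once the signs are fixed, the other $|I|$ equations determine $\zeta$ as a function of the columns other than $X_j$. The equation $X_j^\top\zeta=\pm\kappa$ then holds only for a null set of $X_j$. A finite union over indices and signs proves the claim.

For any saddle point, (2) and (10) give
$$
|S|\le\#\{j:|X_j^\top v|=1\}\le|U|\le\#\{j:|X_j^\top r|=\nu\}\le\min(|S|,n).
$$
Equality holds throughout, and $X$ is regular. ∎

**Lemma 2.** *Let $X\in\mathcal X$ be regular with $k=k(X)>2q$, and let $g$ be a fixed point at $X$ of a sound $(m,q)$-iteration. Let $V$ and $W$ be the spans of the right and left queries made from $g$. Then $\beta,u\in V$ and $r,v\in W$.*

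*Proof.* We have $\dim V+\dim W\le q$ and $k>q+1$. Let
$$
\mathcal F=\{X'\in\mathcal X:\ X'=X\text{ on }V,\ \ X'^\top=X^\top\text{ on }W\}.
$$
Every $X'\in\mathcal F$ produces the same queries and answers from $g$. So $g$ is a fixed point at $X'$, with the same estimate. By soundness and uniqueness, this estimate is $\beta$, and it solves (1) for every $X'\in\mathcal F$.

*Step 1: $\beta\in V$ and $r\in W$.* Let $a\perp W$ and $b\perp V$. Then $X+sab^\top\in\mathcal F$ for small $|s|$. For $j\in U$, feasibility of $\beta$ gives
$$
\big|(X_j+sb_ja)^\top\big(r-s(b^\top\beta)a\big)\big|\le\nu,
$$
with equality at $s=0$. The term linear in $s$ must vanish:
$$
b_j\,(a^\top r)=(b^\top\beta)\,(a^\top X_j)\qquad(j\in U). \tag{11}
$$

Since $X_U$ has rank $k>q+1$, some $a$ is orthogonal to $W$ and $r$ but has $X_U^\top a\ne0$. For this $a$, (11) gives $b^\top\beta=0$ for all $b\perp V$. Thus $\beta\in V$.

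Since $k>\dim V$, some $b\perp V$ has $b_U\ne0$. For this $b$, (11) gives $a^\top r=0$ for all $a\perp W$. Thus $r\in W$.

It follows that $y-X'\beta=r$ and $X'^\top r=X^\top r$ on $\mathcal F$. By (2), every $X'\in\mathcal F$ therefore has a dual solution $u'$ with
$$
\operatorname{supp}u'\subseteq U,\qquad \tau_ju'_j\ge0\quad(j\in U),\qquad X_S'^\top X'u'=\sigma. \tag{12}
$$

*Step 2: $u\in V$.* As $k>q+1$, there is a unit vector $f$ supported on $U$ and orthogonal to $V$, to $X^\top W$ and to $X^\top v$. Take $b\perp V$ with $b^\top f=1$. For $|s|\le1$, put
$$
E_s=I-(1-s)fb^\top,\qquad X'=XE_s .
$$
Then $X'=X$ on $V$, and $X'^\top=X^\top$ on $W$. Also $\|E_s\|\le1+2\|b-f\|$. Hence $X'\in\mathcal F$ for all $|s|\le1$ when $b$ is close enough to $f$.

For $s\ne0$, define
$$
u^{(s)}=u+\frac{1-s}{s}(b^\top u)f .
$$
This vector is supported on $U$ and satisfies $E_su^{(s)}=u$. Consequently
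$$
X'^\top X'u^{(s)}=E_s^\top X^\top v=X^\top v,
$$
so $u^{(s)}$ solves the linear equation in (12).

The determinant of $X_S'^\top X_U'$ is a polynomial in $s$ that is nonzero at $s=1$. For all but finitely many $s$, we thus have $u'=u^{(s)}$, and $u^{(s)}$ obeys the sign constraints in (12).

If $b^\top u\ne0$, a coordinate of $u^{(s)}$ with $f_j\ne0$ tends to opposite infinities as $s\downarrow0$ and $s\uparrow0$. This violates the sign constraints. Hence $b^\top u=0$ for all $b\perp V$ near $f$ with $b^\top f=1$. These vectors span $V^\perp$, so $u\in V$.

*Step 3: $v\in W$.* Suppose that $a\perp W$ and $a^\top v\ne0$. Take any $b\perp V$, and let $X'=X+sab^\top$ with $s\neq0$ small. By Lemma 1, $X'\in\mathcal F$ is regular with the same signed supports. Its dual solution $u'$ tends to $u$ as $s\to0$, so $a^\top Xu'\ne0$ for small $s$.

Steps 1 and 2, applied to $X'$, give $u'\in V$. Therefore $X'u'=Xu'$. Comparing (9) with (12) yields
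$$
s\,(a^\top Xu')\,b_S=X_S^\top X(u-u')\in X_S^\top XV .
$$
Thus $\{b_S:b\perp V\}\subseteq X_S^\top XV$. The first space has dimension at least $k-q$, and the second has dimension at most $q$. This contradicts $k>2q$. ∎

### A.2 Proof

Fix $k>2q$ with $m<2(k-q)$. Let $\mathcal E$ be the set of regular $X\in\mathcal X$ with $k(X)=k$ at which the iteration has a fixed point. By Lemma 1, it suffices to show that $\mathcal E$ is null.

We describe each $X\in\mathcal E$ by fewer than $np$ real numbers and a label from a countable set, in such a way that decoding is piecewise Lipschitz.

**The basic description.** Choose a fixed point $g$ and record its $m$ real coordinates. Let $V_i$ and $W_i$ be the spans of the right and left queries among the first $i$. Put
$$
\Delta_i=(n-\dim W_i)(p-\dim V_i),\qquad q_1=\dim V_q,\qquad q_2=\dim W_q .
$$
Call a query *new* if it enlarges its span. The decoder computes each query from $g$ and the earlier answers. It recovers the answer as follows.

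- If the query is not new, linearity determines its answer. Record nothing.
- For a new left query, the inner products of the answer with $V_{i-1}$ are already known, since $\xi^\top X^\top\zeta_i=(X\xi)^\top\zeta_i$. Record $p-\dim V_{i-1}$ coordinates that determine the rest.
- For a new right query, likewise record $n-\dim W_{i-1}$ coordinates.

In each case we record $\Delta_{i-1}-\Delta_i$ numbers. The matrices consistent with all the answers form an affine space of dimension $\Delta_q$. So $\Delta_q$ suitably chosen entries complete the description of $X$. The total is $m+\Delta_0=m+np$ real numbers.

If the answer to a new left query can be predicted on an index set $I$, we may instead record its $p-|I|$ other coordinates. This saves at least $|I|-q_1$ numbers. A prediction for a new right query similarly saves at least $|I|-q_2$. By (9), both $r$ and $v$ are nonzero. There are two cases.

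**Case 1: $r$ and $v$ are linearly independent.** By Lemma 2, we can write $r=\sum_i\alpha_i\zeta_i$ and $v=\sum_i\alpha_i'\zeta_i$, summing over the new left queries. Record these $2q_2$ coefficients. Let $i_1$ and $i_2$ be the last indices with $\alpha_{i_1}\ne0$ and $\alpha'_{i_2}\ne0$. By (9),
$$
(o_{i_1})_U=\alpha_{i_1}^{-1}\Big(\nu\tau-\sum_{i<i_1}\alpha_i(o_i)_U\Big).
$$
Thus $o_{i_1}$ is predicted on $U$. In the same way, $o_{i_2}$ is predicted on $S$. If $i_1\ne i_2$, this gives $2k$ predicted coordinates in two answers.

If $i_1=i_2$, that answer is predicted on $S\cup U$. Put $\kappa=\alpha_{i_1}/\alpha'_{i_1}$. The vector $r-\kappa v$ is a nonzero combination of earlier new left queries, and $X^\top(r-\kappa v)$ equals $\nu\tau-\kappa\sigma$ on $S\cap U$. This predicts an earlier answer on $S\cap U$. Again there are $|S\cup U|+|S\cap U|=2k$ predicted coordinates in two answers.

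The description therefore has length at most
$$
m+np+2q_2-(2k-2q_1)\le np+m-2(k-q)<np .
$$

**Case 2: $r=\kappa v$ for some $\kappa$.** Then $y=X(\beta+\kappa u)$. Since $k>0$, we have $y\ne0$. So $\beta+\kappa u$ is a nonzero element of $V_q$, by Lemma 2. Record its $q_1$ coefficients in the new right queries. The equation $X(\beta+\kappa u)=y$ predicts all $n$ coordinates of the answer to the last query with a nonzero coefficient.

Also record the $q_2$ coefficients of $v$, which predict one left answer on $S$. Since $n\ge k$, the length is at most
$$
m+np+q_1+q_2-(n-q_2)-(k-q_1)\le np+m-2(k-q)<np .
$$

**Conclusion.** The label consists of the discrete part of $g$, the signed supports, the case, and the sides and indices of the new and predicted queries. It also lists the recorded coordinate sets and a nonsingular minor for each linear system solved. There are countably many labels.

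For each label, the decoder is a composition of query maps and rational maps with nonzero denominators, so it is piecewise Lipschitz. Hence $\mathcal E$ is covered by countably many Lipschitz images of subsets of Euclidean spaces of dimension less than $np$. Each image is null in $\mathbb R^{np}$. ∎

## Appendix B Proof of Theorem 2

### B.1 Preliminary

**Lemma 3** (Search). *For $\gamma\ge1$, the map $C_\gamma$ is a contraction with factor at most $1-1/(4\gamma^2)$. Let $w_\gamma$ be its fixed point and $x_\gamma=D_\gamma(w_\gamma)$. Then $w_\gamma=\gamma G(x_\gamma)$, and $x_\gamma$ is the unique solution of*
$$
B^\top G(x)-x/\gamma\in\partial\psi(x). \tag{13}
$$
*Moreover, $\|x_\gamma\|\le R$ and $\|e(x_\gamma)\|\le R/\gamma$. If $\|C_\gamma(w)-w\|\le\gamma^{-3}$, then*
$$
\|w-w_\gamma\|\le4/\gamma,\qquad \|e(D_\gamma(w))\|\le(R+12)/\gamma. \tag{14}
$$

*Proof.* Let $a=D_\gamma(w)-D_\gamma(w')$. Firm nonexpansiveness of $\mathcal S_\gamma$ gives $\langle Ba,w-w'\rangle\ge\|a\|^2\ge\|Ba\|^2$. Hence the map
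$$
w\mapsto w+JG(D_\gamma(w))=w-BD_\gamma(w)+Jc
$$
is nonexpansive. The matrix $(I+J/\gamma)^{-1}$ has norm $(1+\gamma^{-2})^{-1/2}\le1-1/(4\gamma^2)$. This proves the contraction property.

The fixed-point equation is $w=\gamma G(D_\gamma(w))$, which gives (13). Conversely, a solution $x$ of (13) satisfies $x=D_\gamma(\gamma G(x))$. Then $\gamma G(x)$ is a fixed point, and $x=x_\gamma$.

Let $x^*$ be a saddle point of norm $R$. Monotonicity of $\partial\psi$ and skew-symmetry of $N$ give $\langle x_\gamma,x_\gamma-x^*\rangle\le0$, so $\|x_\gamma\|\le R$. By (13),
$$
x_\gamma=\mathcal S_1\big(x_\gamma+B^\top G(x_\gamma)-x_\gamma/\gamma\big),
$$
and thus $\|e(x_\gamma)\|\le R/\gamma$.

Finally, contraction gives $\|w-w_\gamma\|\le4\gamma^2\|C_\gamma(w)-w\|$. Since $D_\gamma$ is 1-Lipschitz and $e$ is 3-Lipschitz, (14) follows. ∎

**Lemma 4** (Stabilization). *There are a saddle point $x^\circ$ and a vector $\bar w$ such that, as $\gamma\to\infty$,*
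$$
w_\gamma=\gamma G(x^\circ)+\bar w+O(1/\gamma).
$$
*Put $a=B^\top G(x^\circ)$ and define, for $h\in\mathbb R^{2n}$,*
$$
\mathcal D(h)_i=\begin{cases}0,&|a_i|<\omega_i,\\ s_i\big(s_i[B^\top(\bar w+h)]_i\big)_+,&a_i=s_i\omega_i,\ \ s_i=\pm1.\end{cases} \tag{15}
$$
*Then $\mathcal D(0)=x^\circ$. For all sufficiently large $\gamma$,*
$$
D_\gamma\big(\gamma G(x^\circ)+\bar w+h\big)=\mathcal D(h)\qquad\text{whenever }\|h\|\le1. \tag{16}
$$

*Proof.* If $x_\gamma$ has support $I$, then (13) gives
$$
(\gamma^{-1}\mathrm{Id}-N_{II})(x_\gamma)_I=\big([B^\top c]_i-\omega_i\operatorname{sign}(x_\gamma)_i\big)_{i\in I}.
$$
The matrix is invertible because $N_{II}$ is skew-symmetric. So, for each sign pattern, the candidate solution is rational in $\gamma$.

The values of $\gamma$ at which this candidate has the prescribed signs and satisfies (13) form a finite union of intervals. Therefore one pattern holds for all large $\gamma$. On that half-line $x_\gamma$ is rational in $1/\gamma$ and bounded, which gives
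$$
x_\gamma=x^\circ+x'/\gamma+O(\gamma^{-2}).
$$
Lemma 3 implies $e(x^\circ)=0$. The expansion of $w_\gamma=\gamma G(x_\gamma)$ follows, with $\bar w=JBx'$.

Since $a\in\partial\psi(x^\circ)$, we have $|a_i|\le\omega_i$. The $i$th coordinate of the left side of (16) is
$$
\operatorname{soft}\big(\gamma a_i+[B^\top(\bar w+h)]_i,\ \gamma\omega_i\big).
$$
For large $\gamma$ this equals (15), uniformly over $\|h\|\le1$. Taking $h=w_\gamma-\gamma G(x^\circ)-\bar w$, which tends to zero, gives $\mathcal D(0)=\lim x_\gamma=x^\circ$. ∎

The next lemma handles degenerate problems, where refinement may keep moving between affine pieces. A *cell* of a finite family of affine hyperplanes is a nonempty set obtained by choosing, for each hyperplane, either the hyperplane itself or one of its two open sides.

**Lemma 5** (Refinement). *Let $\Phi$ be a continuous map between Euclidean spaces, and fix finitely many hyperplanes in its domain. Suppose that each cell $F$ has a matrix $M_F$ with $\|M_F\|^2\le2$ and*
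$$
\Phi(h)-\Phi(h')=M_F(h-h')\qquad(h,h'\in F).
$$
*Consider the iteration $h^{t+1}=h^t-\frac12M_F^\top\Phi(h^t)$, where $F$ is the cell of $h^t$. If $\Phi(h^*)=0$, there are $\rho,C>0$ and $\theta\in(0,1)$ such that $\|h^0-h^*\|\le\rho$ implies*
$$
\|h^t-h^*\|\le\|h^0-h^*\|,\qquad\|\Phi(h^t)\|\le C\theta^t\|h^0-h^*\|\qquad(t\ge0).
$$

*Proof.* We use induction on the number $\ell$ of hyperplanes through $h^*$. Assume $h^*=0$, and take a ball about $0$ that meets no other hyperplane. Within this ball the cells are pieces of cones, and continuity gives $\Phi(h)=M_Fh$ on each of them.

Discard the other hyperplanes and extend $\Phi$ from the ball by positive homogeneity. Then
$$
\|h^{t+1}\|^2=\|h^t\|^2-\|\Phi(h^t)\|^2+\tfrac14\|M_F^\top\Phi(h^t)\|^2\le\|h^t\|^2-\tfrac12\|\Phi(h^t)\|^2. \tag{17}
$$
So the ball is invariant, and the extension does not affect trajectories that start in it. This proves the first inequality.

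Let $\mathcal L$ be the intersection of the $\ell$ hyperplanes and of all the kernels $\ker M_F$. Translation by an element of $\mathcal L$ preserves the cells and $\Phi$, and all steps lie in $\mathcal L^\perp$. We may therefore assume $h^0\in\mathcal L^\perp$.

Let $Z$ be the compact set of zeros of $\Phi$ on the unit sphere of $\mathcal L^\perp$. No point $\bar h\in Z$ lies on all $\ell$ hyperplanes. Otherwise it would lie in the closure of every cell, so $M_F\bar h=\Phi(\bar h)=0$ for every $F$, and $\bar h\in\mathcal L$. In particular, $Z$ is empty when $\ell=0$.

Apply the induction hypothesis at each point of $Z$ and take a finite subcover. This gives an open set $O\supseteq Z$ and constants $C_1$ and $\theta_1<1$ such that trajectories starting in $O$ satisfy $\|\Phi(h^t)\|\le C_1\theta_1^t$. If $Z$ is empty, take $O$ empty.

On the rest of the unit sphere of $\mathcal L^\perp$, compactness gives $\|\Phi\|\ge\kappa$ for some $\kappa\in(0,1]$. Put $\theta_2=(1-\kappa^2/2)^{1/2}$.

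Let $s\le\infty$ be the first time at which $h^s=0$ or $h^s/\|h^s\|\in O$. For $t\le s$, (17) gives $\|h^t\|\le\theta_2^t\|h^0\|$, and hence $\|\Phi(h^t)\|\le\sqrt2\,\theta_2^t\|h^0\|$. For $t\ge s$, homogeneity gives
$$
\|\Phi(h^t)\|\le C_1\theta_1^{t-s}\|h^s\|\le C_1\theta_1^{t-s}\theta_2^s\|h^0\|.
$$
The lemma follows with $\theta=\max(\theta_1,\theta_2)$. ∎

### B.2 Proof

**Soundness and partition insensitivity.** The six products in (8) amount to 12 products with $X$ or $X^\top$, and their arguments are piecewise Lipschitz. A search step always changes the state. A refinement step fixes the state only if $\|e(x)\|\le\delta=0$. By (5), the iteration is sound.

Each quantity in (8), as well as $\|e\|^2$, has the same value under every partition. Part 1 follows by induction on the step.

**Global linear convergence.** By Lemma 3, every search phase ends. Suppose that some refinement phase never ends. During it, $\|e(x^t)\|\le\delta^t$, where $\delta^t$ denotes the value of $\delta$ at step $t$ and decreases geometrically. We have
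$$
\big(Q(I+N)-I\big)b=QNb-(I-Q)b,
$$
and the two terms on the right are orthogonal. Hence $\|M(x)\|^2\le2$, and the steps of $w^t$ are bounded by a geometric sequence.

Thus $w^t$ converges R-linearly to some $w^\infty$, and $x^t$ converges R-linearly to $x^*=D_\gamma(w^\infty)$. Continuity gives $e(x^*)=0$. The limiting state has $\delta=0$ and is a fixed point. The finitely many earlier steps affect only the constant $C$.

It remains to exclude the possibility that every refinement phase ends, in which case $\gamma\to\infty$. Put $\Phi=e\circ\mathcal D$, with $\mathcal D$ as in Lemma 4. Then $\Phi$ is continuous and $\Phi(0)=0$.

To apply Lemma 5, take the hyperplanes on which $[B^\top(\bar w+h)]_i=0$. For each of the finitely many affine formulas for $\mathcal D$, add those on which
$$
[(I+N)\mathcal D(h)+B^\top c]_i=\pm\omega_i .
$$
Omit any equation whose left side is constant. On each cell, the signs of $x=\mathcal D(h)$ and of $x+e(x)$ are constant. So $P$ and $Q$ are constant there, and $\Phi(h)-\Phi(h')=M(x)(h-h')$. Lemma 5 applies at $h^*=0$, with constants $\rho,C,\theta$ that do not depend on $\gamma$.

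Write $w=\gamma G(x^\circ)+\bar w+h$. By (14) and Lemma 4, a refinement phase entered from a search starts with $\|h^0\|=O(1/\gamma)$. For large $\gamma$, we have
$$
\|h^0\|\le\min(1,\rho,1/C),\qquad \theta\le1-1/\gamma .
$$
By (16), the refinement steps are then exactly those of Lemma 5. After $s$ such steps,
$$
\|e(x)\|\le C\theta^s\|h^0\|\le(1-1/\gamma)^s=\delta .
$$
The test is passed forever, which is a contradiction. This proves part 2.

**Iteration complexity.** With the stated initialization, every search starts at $w=0$, and $\|C_\gamma(0)\|\le\|y\|$. By Lemma 3, the search with parameter $\gamma$ takes at most
$$
2+4\gamma^2\log\big(\gamma^3(1+\|y\|)\big)
$$
steps. Within $2+\gamma\log(1/\varepsilon)$ further steps, the refinement phase either ends or passes its test with $\delta\le\varepsilon$. In the second case the required iterate has been found.

If no such iterate appears earlier, the algorithm reaches the first level with $\gamma\ge\Gamma$, where $\gamma<2\Gamma$. By (14), the search at that level ends with $\|e(x)\|\le\varepsilon$. Summing the step counts over the powers of two below $2\Gamma$ proves part 3. ∎

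## References

Applegate, D., Hinder, O., Lu, H., Lubin, M. (2023). Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Program.* 201.

Aragón-Artacho, F.J., Boţ, R.I., Torregrosa-Belén, D. (2023). A primal-dual splitting algorithm for composite monotone inclusions with minimal lifting. *Numer. Algorithms* 93. arXiv:2202.09665.

Assadi, S., Jambulapati, A., Jin, Y., Sidford, A., Tian, K. (2022). Semi-streaming bipartite matching in fewer passes and optimal space. *Proc. SODA*.

Braverman, M., Hazan, E., Simchowitz, M., Woodworth, B. (2020). The gradient complexity of linear regression. *Proc. COLT*.

Candès, E., Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* 35.

Chambolle, A., Pock, T. (2011). A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision* 40.

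Daubechies, I., Defrise, M., De Mol, C. (2004). An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. *Comm. Pure Appl. Math.* 57.

Dereziński, M., Epperly, E.N., Meyer, R.A. (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

Dicker, L., Lin, X. (2013). Parallelism, uniqueness, and large-sample asymptotics for the Dantzig selector. *Canad. J. Statist.* 41.

Ding, L., Yurtsever, A., Cevher, V., Tropp, J.A., Udell, M. (2021). An optimal-storage approach to semidefinite programming using approximate complementarity. *SIAM J. Optim.* 31.

Landweber, L. (1951). An iteration formula for Fredholm integral equations of the first kind. *Amer. J. Math.* 73.

Lu, Z., Pong, T.K., Zhang, Y. (2012). An alternating direction method for finding Dantzig selectors. *Comput. Statist. Data Anal.* 56.

Malitsky, Y., Tam, M.K. (2023). Resolvent splitting for sums of monotone operators with minimal lifting. *Math. Program.* 201.

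Mangasarian, O.L., Meyer, R.R. (1979). Nonlinear perturbation of linear programs. *SIAM J. Control Optim.* 17.

Morin, M., Banert, S., Giselsson, P. (2024). Frugal splitting operators: representation, minimal lifting, and convergence. *SIAM J. Optim.* 34. arXiv:2206.11177.

Mount, K., Reiter, S. (1974). The informational size of message spaces. *J. Econom. Theory* 8.

Ryu, E.K. (2020). Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. *Math. Program.* 182.

Wang, X., Yuan, X. (2012). The linearized alternating direction method of multipliers for Dantzig selector. *SIAM J. Sci. Comput.* 34.

Wen, J., Yang, S., Zhao, D. (2024). Nonconvex Dantzig selector and its parallel computing algorithm. *Stat. Comput.* 34.

Wu, X., Chao, Y., Liang, R., Tang, S., Zhang, Z. (2025). Feature splitting parallel algorithm for Dantzig selectors. arXiv:2504.02631.

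Xiao, L. (2010). Dual averaging methods for regularized stochastic learning and online optimization. *J. Mach. Learn. Res.* 11.

Yin, W. (2010). Analysis and generalizations of the linearized Bregman method. *SIAM J. Imaging Sci.* 3.
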